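# CERTIFYING A STATE REPRESENTATION WITHOUT TRUSTING COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that merges two states because its data cannot separate them has not shown that the merge is safe. We determine how many logged episodes such a demonstration takes in a finite Markov model with $N$ state–action pairs per stage and horizon $H$. A certificate must accept an exact latent planner when the concentrability is at most $C$. It must reject a planner of regret above $\varepsilon$ whenever the concentrability is at most a trusted bound $G$. For $4\le C\le G\le 2^H$, large $N$ and small $\varepsilon$, the minimax number of episodes is

$$\frac{C\sqrt N}{\varepsilon^2}+\min\Big\{\frac{CN}{\varepsilon},\ \frac{GN^{3/4}}{\varepsilon},\ \Big(\frac{G^2N}{\varepsilon^2}\Big)^{2/3}\Big\},$$

up to logarithms and powers of $H$. The upper bound extends to $G=\infty$. Thus $C\sqrt N/\varepsilon^2+CN/\varepsilon$ episodes suffice for a certificate that is valid with no coverage assumption, against $CN/\varepsilon^2$ for state-by-state confidence intervals. This rate is optimal once $2^H\ge CN^{1/4}$. The upper bound rests on the fact that coverage can be estimated from the log, in every finite model, down to behavior mass about $N/n$. The lower bound conceals a route to rare decisive cues from nearly linearly many complete trajectories.

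## 1 INTRODUCTION

An engineer receives a compact driving representation and a log of episodes, and must decide whether the representation has discarded anything that matters. No test on the log separates the frames that share a code. Perhaps those frames are equivalent. Perhaps a few contain a decisive cue, and some driving policy reaches them far more often than the logging policy did. To sign off, the engineer must exclude the second explanation.

Anonymous (2026) ask how much evidence a safe merge requires. Their coverage-calibrated Bellman quotients (CBQ) merge two states when the confidence intervals of their consequences overlap. They prove guarantees under a population condition on the least visited state–action pair, and a one-stage lower bound for one rare state. The overlap test is not itself evidence of safety: on an empty dataset every merge passes. Safety comes from the coverage condition, which the engineer has to take on trust. This leaves the question: *how many episodes does it take for the log itself to prove that a compressed state is safe to act on?*

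We answer it by measuring two quantities separately. Repeated visits to a state reveal how much behavior mass can carry a Bellman residual. The empirical transition graph reveals how often any policy can reach a set of that mass. Neither measurement needs an accurate estimate at any single state.

**Contributions.** Rates below omit logarithms and powers of $H$.

1. **The minimax evidence for a safe merge.** We prove the rate in the abstract, over the range stated there (Theorem 6). With uniform logging over two actions and fixed $C$ and $\varepsilon$, it equals $\min\{N,\,2^{4H/3}N^{2/3}\}$. It grows exponentially in the horizon and saturates at $H\approx\frac14\log_2N$.
2. **Coverage is estimable at linear sample size.** The empirical model bounds the true coverage from both sides, down to behavior mass about $N/n$ (Theorem 1). When $H\ge\log_2N$, a polylogarithmic factor fewer than $N$ episodes cannot distinguish concentrability $2$ from concentrability of order $N$ (Theorem 5).
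3. **A learner that certifies its own code.** In every finite model it either abstains or, with high probability, returns an $\varepsilon$-optimal planner. If its class contains a Bellman quotient and concentrability is finite, then after an explicit number of episodes it returns a code no larger than that quotient (Corollary 3).

## 2 Related Work

**Abstraction and validation.** Bisimulation is the classical notion of lossless merging (Givan et al., 2003). Jiang et al. (2015) select among abstractions by statistical tests, and Engelen et al. (2026) prove safe improvement when the quality of the abstraction is known. Tournaments compare candidate value functions with one another under coverage or conditioning assumptions (Xie & Jiang, 2021; van der Laan et al., 2026). Our certificate remains valid when every candidate is wrong and coverage fails.

**Certificates and verification.** Dann et al. (2019) build policy certificates from a confidence interval at each state–action pair. Summing such intervals offline gives worst-case width of order $\sqrt{CN/n}$, which with two actions is also the rate of learning from scratch (Rashidinejad et al., 2021). Verification can be cheaper than learning in supervised problems (Goldwasser et al., 2021). Related savings are known for optimal values in contextual bandits (Kong et al., 2020) and, by a logarithmic factor, in stopping problems (arXiv:2612.47818).

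**Distribution testing.** Our residual statistic combines double sampling (Baird, 1995) with collision testing (Batu et al., 2000; Chan et al., 2014; Canonne et al., 2018). For constant $C=G$, our rate reduces to the closeness-testing rate $\sqrt N/\varepsilon^2+N^{2/3}/\varepsilon^{4/3}$ of Chan et al. The new part is the effect of sequential control and untrusted coverage.

**Coverage and lower bounds.** Concentrability is a standard assumption (Chen & Jiang, 2019). Pessimism weakens it, but competes only with policies that the data cover (Liu et al., 2020; Rashidinejad et al., 2021). Hidden random subsets of states underlie the lower bounds of Foster et al. (2022), Jia et al. (2024) and Liu et al. (2026), and we borrow that device. Their constructions work with samples in which states rarely repeat, at most the square root of the number of states. Ours must survive many repeats. It also uses random signs (Paninski, 2008) and moment matching (Wu & Yang, 2019).

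Table 1: **Episodes that certify an exact planner**, up to logarithms and powers of $H$. The last two rows are minimax optimal in the ranges of Theorem 6.

| Certificate | Coverage trusted? | Episodes |
|---|---|---|
| One interval per state–action pair | no | $CN/\varepsilon^2$ |
| This paper, $G=\infty$ | no | $C\sqrt N/\varepsilon^2+CN/\varepsilon$ |
| This paper, $G=C$ | yes | $C\sqrt N/\varepsilon^2+\min\{CN^{3/4}/\varepsilon,(C^2N/\varepsilon^2)^{2/3}\}$ |

## 3 When Is a Merge Safe?

**Finite master model.** We use the vocabulary of Anonymous (2026). At stage $t=1,\dots,H$ the agent sees an *atom* $U_t\in\mathcal U_t$ and takes an action $A_t\in\mathcal A$. The pair $X_t=(U_t,A_t)$ is a *row*, and each stage has at most $N$ rows. Given the past, the law of the reward $R_t\in[0,1]$ and the next atom depends only on $X_t$. We write $P_t$ for the next-atom kernel and treat the initial draw as a transition $P_0$ from a single row at stage $0$.

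The data are $n\ge2$ independent episodes of a possibly unknown Markov policy $\mu$. Let $m_t$ be the law of $X_t$ under $\mu$, and write $m_t(g)$ for the mean of $g$. The *concentrability* of a model $\mathcal M$ with its logging policy is

$$C(\mathcal M)=\max_{t,\pi,x}\ \Pr\nolimits_\pi(X_t=x)/m_t(x)\in[1,\infty],\qquad 0/0:=0 .$$

**Planners and their residuals.** A *candidate* $f$ assigns a value $f_t(x)\in[0,H-t+1]$ to each row. A planner on a code $\phi$ is a candidate that depends on $(u,a)$ only through $(\phi_t(u),a)$. Put $V^f_t(u)=\max_af_t(u,a)$ and $V^f_{H+1}=0$. Let $\mathrm{Reg}(f)$ be the optimal expected return minus that of the greedy policy of $f$, with ties broken in a fixed order. Define

$$Y_t=\frac{R_t+V^f_{t+1}(U_{t+1})-f_t(X_t)}{H},\qquad b_t(x)=\mathbb E[Y_t\mid X_t=x],\qquad \mathfrak A(f)^2=\max_t m_t(b_t^2).$$

Then $|Y_t|\le1$, and the bias $\mathfrak A$ vanishes at $f=Q^\star$. A code is a *Bellman quotient* if atoms in one block have, for every action, equal mean rewards and equal laws of the next block. Exact planning on such a code gives $Q^\star$.

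**The certification problem.** Let $n^\star(N,H,C,G,\varepsilon)$ be the least $n$ such that every candidate $f$, on any alphabets of the given size, has a test with two properties.

- *Completeness.* It accepts with probability at least $2/3$ if $f=Q^\star$ and $C(\mathcal M)\le C$.
- *Soundness.* It accepts with probability at most $1/3$ if $\mathrm{Reg}(f)>\varepsilon$ and $C(\mathcal M)\le G$.

So $C$ is the coverage of a benign model, and $G$ is what the user is willing to assume. The choice $G=\infty$ assumes nothing. Uniform logging over two actions guarantees $G=2^H$.

**The coverage profile.** A small behavior mass matters only if a policy can amplify it. Define

$$\Psi(y)=\max\{\mathbb E_\pi\, g(X_t):\ 0\le t\le H,\ \pi\text{ Markov},\ 0\le g\le1,\ m_t(g)\le y\}.\tag{1}$$

The function $\Psi$ is nondecreasing, $\Psi(ky)\le k\Psi(y)$ for $k\ge1$, and $\Psi(y)\le C(\mathcal M)y$ for $y>0$.

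**Notation.** The symbol $\lesssim$ hides universal constants. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of $H$ and of $\log(nN/\delta)$, where $\delta$ is the failure probability.

## 4 Certificates from the Empirical Coverage Profile

**Measuring coverage.** Let $n_t(x)$ be the row counts, $\widehat m_t=n_t/n$, and $\widehat P_t$ the empirical kernel, set to an arbitrary law on unseen rows. Define $\widehat\Psi$ by (1) with $(\widehat P,\widehat m)$ in place of $(P,m)$. Put

$$\Gamma=2N+\log\frac{8H}\delta,\qquad y_0=\frac{2H\Gamma}n,\qquad \Psi^+(y)=e\big[\widehat\Psi(2y+y_0)+H\,\widehat\Psi(3y_0)\big].\tag{2}$$

**Measuring residuals.** Fix a finite set $\mathcal F$ of candidates, independent of the data. For $f\in\mathcal F$ and a stage $t$, let $k_x=\lfloor n_t(x)/2\rfloor$. Let $\bar Y_x$ and $\bar Y'_x$ average $Y_t$ over the first $k_x$ and the next $k_x$ visits to $x$. With $\ell=\log(8H|\mathcal F|/\delta)$, set

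$$Z_t=\sum_{x:\,k_x\ge1}k_x\bar Y_x\bar Y'_x,\qquad T=2\sqrt{\ell\min\{n,N\}}+4\ell,\qquad \eta_t=\frac{64\,((Z_t)_++T)}n .\tag{3}$$

We will show that the behavior mass of $\{|b_t|>s\}$ is at most

$$y_t(s)=\frac{\eta_t}{s^2}+\min\Big\{\frac Nn,\ \frac1s\sqrt{\frac{\eta_tN}n}\Big\}.\tag{4}$$

**Algorithm 1: Profile certificate.** The inputs are the episodes, $\mathcal F$, $\varepsilon$, $\delta$ and $G\in[1,\infty]$.

1. Compute $\Psi^+$ from (2).
2. For each $f\in\mathcal F$, compute (3), (4) and the width
$$W(f)=2H\sum_{t=1}^H\int_0^1\min\{1,\ \Psi^+(y_t(s)),\ G\,y_t(s)\}\,ds.$$
3. Certify $f$ if $W(f)\le\varepsilon$.

The algorithm is not given $C(\mathcal M)$, the logging policy or its support.

## 5 Guarantees and Matching Obstructions

### 5.1 Coverage and regret

**Theorem 1 (Coverage is estimable).** *In every finite model, with probability at least $1-\delta/2$, for all $y\ge0$,*

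$$\Psi(y)\ \le\ \Psi^+(y)\ \lesssim\ \Psi(y)+H^2\,\Psi(y_0).$$

For $y\ge y_0$ the estimate is therefore within a factor $O(H^2)$ of the truth. This holds even when $n$ is far too small to estimate any row of the kernel in total variation.

**Theorem 2 (Sound certificate).** *Suppose $C:=C(\mathcal M)\le G$, which is no restriction when $G=\infty$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies $\mathrm{Reg}(f)\le W(f)$ and*

$$W(f)=\widetilde O\Big(\sqrt{C\eta}+\min\Big\{\frac{CN}n,\ G\sqrt{\frac{\eta N}n}\Big\}\Big),\qquad \eta=\mathfrak A(f)^2+\frac Tn.\tag{5}$$

For one candidate and $G=\infty$, the width is

$$\widetilde O\big(\sqrt C\,\mathfrak A(f)+\sqrt C\,N^{1/4}n^{-1/2}+CN/n\big).$$

The three terms pay for bias, for detecting residuals and for checking coverage.

### 5.2 The smallest certified code

Let $\Phi$ be a finite class of codes, and measure a code by its largest number of blocks at any stage. On half of the episodes, fit a planner for each code by backward induction. At stage $t$, use a separate batch and average $R_t+V^f_{t+1}(U_{t+1})$ within each block–action cell, with value zero on empty cells. Run Algorithm 1 on the other half with $G=\infty$ and confidence $\delta/2$. Return the smallest certified code, or abstain if there is none.

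**Corollary 3 (Certified compression).** *In every finite model, this learner returns a planner of regret above $\varepsilon$ with probability at most $\delta$. Suppose also that $\Phi$ contains a Bellman quotient of size $K$ and that $C(\mathcal M)\le C$. Then*

$$\widetilde O\Big(\frac{C\big(\sqrt{N\log 2|\Phi|}+\log|\Phi|+K|\mathcal A|\big)}{\varepsilon^2}+\frac{CN}\varepsilon\Big)$$

*episodes suffice for it to return, with probability at least $1-\delta$, a code of size at most $K$ whose planner has regret at most $\varepsilon$.*

No separation between blocks and no minimum row mass is needed.

**Rare events.** Let $E$ be a set of stage-$t$ atoms with behavior probability $\rho$. The suffixes of the episodes that visit $E$ are independent episodes of the model restarted from the behavior law given $E$. There are at least $n\rho/2$ of them except with probability $e^{-n\rho/8}$. Our upper bounds thus apply to event-conditional regret, with $n\rho/2$ in place of $n$ and with $C$ computed in the restarted model.

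In terms of the average row mass $q=\rho/N$, an exact planner is certified with

$$nq=\widetilde O\big(C/\varepsilon+C/(\sqrt N\varepsilon^2)\big)$$

visits per row. If every event atom has action gap $\Delta$, then $\varepsilon=\Delta/100$ certifies the action on 99% of the event mass, with $nq\Delta^2=\widetilde O(C\Delta+C/\sqrt N)$. This can be far below the constant threshold of Anonymous (2026). There is no conflict, because their obstruction concerns the action at one designated atom.

**Computation.** We do not know how to evaluate $\widehat\Psi$ efficiently. A relaxation loses only $n^{o(1)}$ when $C$ and $H$ are fixed: take $j\approx\sqrt{\log n}$ below.

**Proposition 4 (Polynomial time).** *Let $n\ge2(H+1)$ and let $1\le j\le\log n$ be an integer. A variant of Algorithm 1 with $G=\infty$ runs in time polynomial in $n,N,H,|\mathcal F|$. It satisfies Theorem 2 with $C$ replaced in (5) by $C_j=(33HC)^j+Cn^{1/j}$.*

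### 5.3 Every term is necessary

Write

$$\mathfrak n=\frac{C\sqrt N}{\varepsilon^2}+\min\Big\{\frac{CN}{\varepsilon},\ \frac{GN^{3/4}}{\varepsilon},\ \Big(\frac{G^2N}{\varepsilon^2}\Big)^{2/3}\Big\}.$$

**Theorem 5 (Hidden-funnel obstruction).** *There are universal constants $c>0$ and $N_0$ such that the following hold for $N\ge N_0$, with two actions and known uniform logging.*

*(i) If $4\le C\le G\le2^H$ and $\varepsilon\le1/4000$, then $n^\star\ge c\,\mathfrak n/\log^6N$. This holds for the one-block code with $f\equiv\frac12$. It holds even if soundness is required only in models where every policy that ignores the atoms has regret above $\varepsilon$.*

*(ii) If $H\ge\log_2N$ and $n\le cN/\log^4N$, no test distinguishes $C(\mathcal M)=2$ from $\Psi(24/N)=1$ with both error probabilities at most $1/3$.*

**Theorem 6 (The evidence for a safe merge).** *Let $N\ge N_0$, $\varepsilon\le1/4000$ and $C\ge4$. If $C\le G\le2^H$, then $n^\star=\widetilde\Theta(\mathfrak n)$. If $G=\infty$ and $2^H\ge CN^{1/4}$, then*

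$$n^\star=\widetilde\Theta\Big(\frac{C\sqrt N}{\varepsilon^2}+\frac{CN}{\varepsilon}\Big).$$

*Proof.* Apply Theorem 2 with $\mathcal F=\{f\}$ and $\delta=1/3$. The test is sound. If $f=Q^\star$, then $\eta=\widetilde O(\sqrt{\min\{n,N\}}/n)$, and solving (5) for $n$ gives $n^\star=\widetilde O(\mathfrak n)$. Theorem 5(i) gives the lower bound. For the last claim, $n^\star$ is nondecreasing in $G$, and at $G=CN^{1/4}$ the minimum in $\mathfrak n$ equals $CN/\varepsilon$. □

**Proof architecture.** Appendix A.1 shows that the true and empirical kernels agree multiplicatively on all value functions, apart from an excess of behavior mass $y_0$. The profile itself then bounds the effect of that excess. Appendix A.2 treats the residuals, and A.3 the relaxation. In A.4, hidden action keys let a policy double its density ratio at each stage. The keys leave almost no trace while the graph joining episodes to atoms has no cycle. Appendix A.5 tunes this construction.

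## 6 Discussion and Conclusion

**What the rates say.** At fixed $C$ and $\varepsilon$, a user who trusts the coverage bound can check a representation with about $N^{2/3}$ episodes. A user who does not needs about $N$ at logarithmic and longer horizons. That extra cost scales as $1/\varepsilon$, so at high accuracy certification remains much cheaper than estimating every row.

**Scope.** The atoms must be finite and Markov. The guarantees concern expected regret, not correctness at every atom. The powers of $H$ are not optimized. Approximate planners are covered by the bias term in (5), for which we prove no matching lower bound. Attaining the optimal dependence on $C$ in polynomial time remains open.

**Conclusion.** In a finite Markov model, a log can establish both that a merge leaves little residual and that no policy can exploit what remains. Theorem 6 gives the number of episodes this requires.

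## A Complete Proofs

We use the following Chernoff bound. Let $Z$ be a sum of independent $[0,1]$ variables, and let $0<\alpha\le1$. Each of

$$Z\le(1+\alpha)\mathbb EZ+2\Gamma/\alpha,\qquad \mathbb EZ\le(1+\alpha)Z+2\Gamma/\alpha\tag{6}$$

fails with probability at most $e^{-\Gamma}$, for any $\Gamma>0$. This follows from $\mathbb Ee^{\theta Z}\le\exp((e^\theta-1)\mathbb EZ)$ at $\theta=\pm\log(1+\alpha)$.

### A.1 Estimating the Coverage Profile

*Proof of Theorem 1.* Put $\alpha=1/H$.

**Uniform one-step bounds.** With probability at least $1-\delta/2$, for all stages and all $[0,1]$-valued $V$ and $g$,

$$\widehat m_t\big((\widehat P_tV-(1+\alpha)P_tV)_+\big)\le y_0,\qquad \widehat m_t\big((P_tV-(1+\alpha)\widehat P_tV)_+\big)\le y_0,\tag{7}$$

$$\widehat m_t(g)\le2m_t(g)+y_0,\qquad m_t(g)\le2\widehat m_t(g)+y_0.\tag{8}$$

The left sides of (7) are convex in $V$, so it suffices to take $V=\mathbf 1_I$ for a set $I$ of atoms. A sum of positive parts is the maximum of the signed sum over sets $I'$ of rows. Fix $I$ and $I'$, and condition on the stage-$t$ rows of all episodes. The number of transitions from $I'$ into $I$ is then a sum of independent indicators, so (6) applies. Likewise, (8) reduces to indicators $g$. A union bound gives failure probability at most $4H4^Ne^{-\Gamma}\le\delta/2$.

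**Transfer between the models.** The recursion uses the familiar $(1+1/H)$ device of Azar et al. (2017). Let $(P',m',\Psi')$ and $(P'',m'',\Psi'')$ be the true and empirical triples, in either order. Fix $t$, $\pi$ and $0\le g\le1$ with $m'_t(g)\le y$. For $s\le t$ let $V_s(u)=\mathbb E'_\pi[g(X_t)\mid U_s=u]$. For $s<t$ put

$$\xi_s=(P'_sV_{s+1}-(1+\alpha)P''_sV_{s+1})_+\in[0,1].$$

Then

$$\mathbb E''_\pi V_s(U_s)=\mathbb E''_\pi(P'_sV_{s+1})(X_s)\le(1+\alpha)\,\mathbb E''_\pi V_{s+1}(U_{s+1})+\mathbb E''_\pi\xi_s(X_s).$$

By (7) and (8), $m''_s(\xi_s)\le3y_0$ and $m''_t(g)\le2y+y_0$. Iterating from $s=0$ and using $(1+\alpha)^H\le e$ gives

$$\Psi'(y)\le e\big[\Psi''(2y+y_0)+H\Psi''(3y_0)\big].\tag{9}$$

One order gives $\Psi\le\Psi^+$. The other gives

$$\Psi^+(y)\le e^2\big[\Psi(4y+3y_0)+H\Psi(7y_0)+(H+H^2)\Psi(3y_0)\big].$$

Monotonicity and $\Psi(ky)\le k\Psi(y)$ finish the proof. □

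### A.2 Residuals and the Certificate

**Lemma 7 (Residual tails).** *With probability at least $1-\delta/2$, for all $f\in\mathcal F$, all $t$ and all $s>0$, we have $m_t(|b_t|>s)\le y_t(s)$ and $\eta_t\lesssim\mathfrak A(f)^2+T/n$.*

*Proof.* Fix $f$ and $t$, drop the index $t$, and put $B=\sum_xk_xb(x)^2$. We use four events, each failing with probability at most $e^{-\ell}$. The union bound over $f$ and $t$ is then $\delta/2$.

*Comparing $Z$ with $B$.* Condition on the stage-$t$ rows. The variables $\sqrt{k_x}\bar Y_x$ and $\sqrt{k_x}\bar Y'_x$ are independent and 1-sub-Gaussian about $\beta=\sqrt{k_x}b(x)$. Replacing them one at a time by $\mathcal N(\beta,1)$ variables can only increase the exponential moments of their product. For the Gaussians, that moment at parameter $\theta$ is $(1-\theta^2)^{-1/2}\exp(\theta\beta^2/(1-\theta))$. Hence

$$\log\mathbb Ee^{\theta Z}\le\frac{\theta B}{1-\theta}+\theta^2\min\{n,N\},\qquad|\theta|\le\tfrac12 .$$

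Taking $\theta=\pm\min\{\frac12,\sqrt{\ell/\min\{n,N\}}\}$ gives two events on which

$$\tfrac23B-T\le Z\le2B+T.\tag{10}$$

*Comparing $B$ with the population.* Write $\bar n_x=nm(x)$ and $w_x=\min\{\bar n_x,\bar n_x^2\}$. We claim that $\mathbb Ee^{-k_x}\le e^{-w_x/35}$.

- If $\bar n_x\ge2$, then $k_x\ge(n(x)-1)/2$ gives $\mathbb Ee^{-k_x}\le\exp(\frac12-(1-e^{-1/2})\bar n_x)\le e^{-\bar n_x/7}$.
- If $\bar n_x\le1$, then $\Pr(n(x)=2)\ge\bar n_x^2/(4e)$. By monotonicity, $\Pr(n(x)\ge2)\ge w_x/(8e)$ for all $\bar n_x\le2$. Now use $\mathbb Ee^{-k_x}\le1-(1-e^{-1})\Pr(n(x)\ge2)$.

Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). So the mean of a product of nonnegative nonincreasing functions of distinct counts is at most the product of the means. With Jensen's inequality and $b^2\le1$,

$$\mathbb Ee^{-B}\le\prod_x(\mathbb Ee^{-k_x})^{b(x)^2}\le\exp\Big(-\sum_xw_xb(x)^2/35\Big).$$

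Markov's inequality gives a third event on which, by (10),

$$\sum_xw_xb(x)^2\le35(B+\ell)\le n\eta_t.\tag{11}$$

Since $B\le n\widehat m(b^2)$, (6) gives a fourth event on which $B\le2n\,m(b^2)+2\ell$. With (10), this bounds $\eta_t$ as claimed.

*The tail.* By (11), rows with $\bar n_x\ge1$ and $|b|>s$ have mass at most $\eta_t/s^2$. Rows with $\bar n_x<1$ have total mass at most $N/n$. On those rows, Cauchy–Schwarz and (11) give $\sum m|b|\le\sqrt{\eta_tN/n}$. This proves (4). □

*Proof of Theorem 2.* Work on the events of Theorem 1 and Lemma 7. For any policy $\pi$, telescoping gives

$$\mathbb E_\pi\sum_tR_t-\mathbb EV_1^f(U_1)\le H\sum_t\mathbb E_\pi b_t(X_t),$$

with equality for the greedy policy (Xie & Jiang, 2020). Thus $\mathrm{Reg}(f)\le2H\sum_t\max_\pi\mathbb E_\pi|b_t|$. Also

$$\mathbb E_\pi|b_t|=\int_0^1\Pr\nolimits_\pi(|b_t|>s)\,ds\le\int_0^1\Psi(y_t(s))\,ds.$$

Since $\Psi(y)\le\min\{1,\Psi^+(y),Gy\}$ for $y>0$, we get $\mathrm{Reg}(f)\le W(f)$.

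For (5), assume $C<\infty$ and put $D=CH^2y_0$. Theorem 1 and $N/n\le y_0$ give $\Psi^+(y_t(s))\lesssim C\eta_t/s^2+D$. Up to a constant, the integrand in $W$ is therefore at most

$$\min\Big\{1,\frac{C\eta_t}{s^2}\Big\}+\min\Big\{1,\ D,\ \frac{G\eta_t}{s^2}+\frac Gs\sqrt{\frac{\eta_tN}n}\Big\}.$$

We use $\int_0^1\min\{h,z/s^2\}ds\le2\sqrt{hz}$, and $\int_0^1\min\{1,z/s\}ds\le z\log(en)$ for $z\ge1/n$. The first term integrates to at most $2\sqrt{C\eta_t}$. The second integrates to at most $D$, and also to at most

$$2\sqrt{DG\eta_t}+G\sqrt{\eta_tN/n}\,\log(en).$$

Since $D=\widetilde O(CN/n)$ and $C\le G$, this proves (5). □

*Proof of Corollary 3.* Soundness is Theorem 2, conditionally on the first half of the data.

Consider the planner fitted on the Bellman quotient, with batches of size $n'=\lfloor n/2H\rfloor$. Condition on the batches for stages after $t$. Then $V^f_{t+1}$ is fixed and constant on blocks, so $b_t$ is constant on each block–action cell.

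Let $\ell'=\log(6HK|\mathcal A|/\delta)$. By Hoeffding's inequality and (6), with probability at least $1-\delta/2$, every cell with $k$ samples has $b_t^2\lesssim\ell'/\max\{1,k\}$ and mass $\lesssim(k+\ell')/n'$. Hence $\mathfrak A^2=\widetilde O(K|\mathcal A|/n)$. By (5), this planner is certified at the stated sample size. The returned code is no larger. □

### A.3 The Polynomial-Time Relaxation

*Proof of Proposition 4.* Estimate $(\widehat P_s,\widehat m_s)$, $s=0,\dots,H$, from disjoint batches of size $n'=\lfloor n/(H+1)\rfloor$. Since (7) and (8) concern one stage at a time, (9) holds with $n'$ in place of $n$. Apply it and Lemma 7 with $\delta/2$ in place of $\delta$.

Let $\ell'=\log(32jH^2N^2/\delta)$ and $k=\lceil6H^2\ell'n'^{1/j}\rceil$. Call a row *live* if its count is at least $k$. For nonnegative rewards $g=(g_s)$, let $F(g)$ be the optimal value in the empirical model that stops, without reward, at the first row that is not live. Let $\zeta$ be the largest probability of stopping, and let

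$$\widehat C=\max_{x\text{ live}}F(\mathbf 1_x)/\widehat m(x).$$

Dynamic programming computes both quantities, and $\widehat\Psi(y)\le\zeta+\widehat Cy$. Use this upper bound in (2). Replace each integral in $W$ by an upper Riemann sum on $n$ points, which adds at most $1/n$ because the integrand is monotone. Soundness is preserved.

By (9), $\zeta\le(H+1)\widehat\Psi(Nk/n')=\widetilde O(Cn^{1/j}N/n)$. It remains to prove $\widehat C\lesssim(33HC)^j$. All uses of (6) below have $\Gamma=\ell'$, and together they fail with probability at most $\delta/2$.

By (6), live rows satisfy $\ell'/n'\le m(x)\le3\widehat m(x)$. Fix a row $x$ and let $g^0=\mathbf 1_x$. Let $V^i$ be the optimal value function of the reward $g^i$ in the true model, and put

$$g_s^{i+1}=\mathbf 1_{\rm live}\cdot\big(\widehat P_sV^i_{s+1}-(1+1/H)P_sV^i_{s+1}\big)_+,\qquad h_i=\sum_s\|g^i_s\|_\infty,\qquad w_i=\sum_sm_s(g^i_s).$$

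Concentrability gives $\mathbb E_\mu V_s^i(U_s)\le Cw_i$ for all $s$. By backward induction, the stopped empirical value of $g^i$ at stage $s$ is at most $(1+1/H)^{H-s}$ times the sum of $V_s^i$ and the stopped empirical value of $g^{i+1}$. Hence

$$F(g^i)\le e\,(Cw_i+F(g^{i+1})).$$

The function $V^i_{s+1}$ depends only on batches after $s$ and is bounded by $h_i$. Applying (6) to each live row gives

$$h_{i+1}\le2H^2\ell'h_i/k\le h_i/(en'^{1/j}).$$

Applying (6) to the whole batch gives, when $x$ is live,

$$m_s(g_s^{i+1})\le3\widehat m_s(\widehat P_sV^i_{s+1})\le6Cw_i+6\ell'/n'\le6Cw_i+6w_0 .$$

So $w_i\le(12HC)^im(x)$. Unrolling $j$ times and using $F(g^j)\le h_j$,

$$F(\mathbf 1_x)\le eC\sum_{i<j}(12eHC)^im(x)+1/n'\lesssim(33HC)^j\,\widehat m(x).$$

The new $\Psi^+$ is therefore $\widetilde O(C_j(y+N/n))$, and the integration in A.2 applies. □

### A.4 Concealing a Funnel

Put $S=\lfloor N/5\rfloor$, $L=\lceil\log_2N\rceil$ and $\lambda=c_0L^{-4}$, where $c_0$ is a small universal constant. Fix a power of two $M\le S$, an integer $1\le J\le\log_2M$ and $\Delta\in[0,\frac12]$. Write

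$$p=2^{-J},\qquad w_0=Mp/S\le p.$$

**Lemma 8 (Matched weights).** *There are finitely supported laws $\omega_0,\omega_1$ on $\{w_0\}\cup[1,2L^4]$ with equal moments of every order below $L$, such that $\omega_0(w_0)=0$ and $\frac15\le\omega_1(w_0)\le\frac12$.*

*Proof.* Let $l_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial for the nodes $1^4,\dots,L^4$. Then

$$|l_i|=\frac{2(L!)^2}{(L-i)!(L+i)!}\prod_{j\ne i}\frac{j^2}{j^2+i^2}\le\frac2{i^2}.$$

The measures $\delta_0+\sum_il_i^-\delta_{i^4}$ and $\sum_il_i^+\delta_{i^4}$ agree on polynomials of degree below $L$. Their common mass is $(1+\sum_i|l_i|)/2\in[1,\frac52]$. Normalize them, average each with $\delta_1$, and shift both by $w_0$. □

**Hidden marks.** There are layers $0,\dots,J$ and actions $\{0,1\}$. Marks in different layers are independent.

Each layer $j<J$ has $M$ atoms. An atom has a mark $\theta=(z,\mathrm{key})\in\{0,1\}^2$, and we call $z$ its *status*. Marks are assigned uniformly at random, subject to having the exact proportions $\nu_j=\mathrm{Ber}(2^{-j})\otimes\mathrm{Ber}(\frac12)$. We write $\nu_j(z)$ for the status marginal, and put $\nu_J=\mathrm{Ber}(p)$.

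Layer $J$ has a sink and $2S$ other atoms. Independently, each of the latter gets status $z$ and weight $w$ with probability

$$\frac{M\nu_J(z)\,\omega_z(w)}{2Sw},$$

and otherwise weight zero. These probabilities sum to at most $3/4$. Atoms of weight $w_0$ are *cues*. Each cue $v$ has an independent uniform sign $\sigma_v$. Let $\Omega_z$ be the total weight of status $z$. Then

$$\mathbb E\Omega_z=M\nu_J(z),\qquad\operatorname{Var}\Omega_z\le2L^4\,\mathbb E\Omega_z.$$

**The funnel model.** The first atom is uniform. After action $a$ at an atom marked $(z,\mathrm{key})$, the next status is $z\mathbf 1\{a=\mathrm{key}\}$. The next atom is drawn among those with this status. The draw is uniform before layer $J$ and proportional to weight in layer $J$, with the sink used if there is no such atom.

Only layer $J$ pays a reward. It is Bernoulli with mean $\frac12+\Delta\sigma_v(2a-1)$ at a cue $v$ and mean $\frac12$ elsewhere.

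**The flat model.** Atoms before layer $J$ are independent and uniform. The last atom is drawn as above from a fresh $\mathrm{Ber}(p)$ status, and the reward has mean $\frac12$. Here $Q^\star\equiv\frac12$.

**Lemma 9 (Concealment).** *Suppose $M^3p^4\Delta^4\le S^2$. Log a $\mathrm{Poisson}(\lambda M)$ number of episodes with uniform actions. If $c_0$ is small enough, the two data laws, averaged over the hidden variables, are within $1/20$ in total variation.*

*Proof.* Each error below tends to zero with $c_0$, uniformly in the other parameters.

**Step 1: last-layer counts do not reveal status.** Under uniform actions the final status is $\mathrm{Ber}(p)$, whatever the marks. So in both models, given the marks, the last-layer counts $k_v$ are independent Poisson variables with means $\lambda w_v\mathbb E\Omega_{z_v}/\Omega_{z_v}$.

Call the part of an episode before layer $J$ its *prefix*. Given the marks and counts, prefixes are independent. They are uniform in the flat model. In the funnel model, a prefix that ends at $v$ has the prefix law conditioned on final status $z_v$.

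In both models, replace the Poisson means by $\lambda w_v$ and remove the sink. The squared Hellinger distance between Poisson vectors is at most the sum of squared differences of the square roots of their means. Here that sum is $\lambda\sum_z(\sqrt{\Omega_z}-\sqrt{\mathbb E\Omega_z})^2$, including when some $\Omega_z=0$. Its mean is at most

$$\lambda\sum_z\operatorname{Var}\Omega_z/\mathbb E\Omega_z\le4c_0.$$

The replacement thus costs at most $2\sqrt{c_0}$ in total variation.

The last-layer atoms are now independent, and for $k\ge1$,

$$\Pr(z_v=z,\ k_v=k)=\frac{\lambda M\nu_J(z)}{2Sk}\int e^{-\lambda w}\frac{(\lambda w)^{k-1}}{(k-1)!}\,\omega_z(dw).\tag{12}$$

For $z=0$, replace $\omega_0$ by $\omega_1$ in (12), adjusting the probability of count zero. Atoms of status zero remain non-cues. When the exponential is expanded, all terms of degree below $L$ cancel. Summed over $k$ and $v$, the change is at most

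$$2\lambda M\sum_{r\ge L}(4c_0)^r/r!\le4\lambda M2^{-L}\le4c_0 .$$

After these replacements, the following facts hold.

- The counts have the same law in the two models.
- Given the counts, the statuses of visited last-layer atoms are independent $\mathrm{Ber}(p)$.
- Given also the statuses, atoms are cues independently. One with status $1$ and count $k$ is a cue with probability at most $2w_0^{k-1}$, because $\omega_1([1,2L^4])\ge\frac12\ge\omega_1(w_0)$.
- By (12), $\mathbb E\sum_vk_v^2\le2\lambda M$.

Except with probability $\sqrt{c_0}$, we have $\sum_vk_v^2\le B:=2\lambda M/\sqrt{c_0}$. Fix such counts, label the episodes, and put $\vartheta=JB/M\le2\sqrt{c_0}$. There are at most $B\le M/4$ episodes.

**Step 2: the incidence graph is a forest.** Join each episode to the atoms that it visits. The size $|K|$ of a component $K$ is its number of episodes. For uniform prefixes, we claim

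$$\Pr(\text{there is a cycle})\le2\vartheta,\qquad\mathbb E\sum_K|K|^2\le2B.\tag{13}$$

Along a simple path or cycle, consecutive atoms lie in different layers. A link between two episodes through a given layer $j<J$ has probability $1/M$. Distinct such links involve disjoint random variables.

A simple path between episodes with $r$ such links is specified by $r$ layers and $r+1$ ordered pairs of episodes sharing a last atom, where the two episodes of a pair may coincide. There are at most $J^rB^{r+1}$ specifications. A cycle has $r\ge1$ and at most $J^rB^r$ specifications. Summing $B\vartheta^r$ over $r\ge0$ and $\vartheta^r$ over $r\ge1$ proves (13).

**Step 3: a forest hides the keys.** Given the marks, a funnel prefix that ends at $u_J$ has the following density relative to a uniform prefix:

$$\psi=\prod_{j=1}^J\frac{\mathbf 1\big\{z(u_j)=z(u_{j-1})\mathbf 1\{a_{j-1}=\mathrm{key}(u_{j-1})\}\big\}}{\nu_j(z(u_j))}.$$

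First suppose that all marks are independent with laws $\nu_j$, where the mark in layer $J$ is only the status. Reweighting by $\psi$ makes the marks along this episode a Markov chain with fresh uniform keys. Its marginals are still $\nu_j$, for every action sequence. Thus $\psi$ has conditional mean one given any single mark.

In a forest, the episodes can be ordered so that each shares at most one atom with its predecessors. By induction, the product of their factors $\psi$ is a probability density on the marks. It preserves every single-atom marginal and makes distinct components independent. Let $\mathsf T$ be the law that draws uniform prefixes and then, on a forest, draws the visited marks from this density. Off forests, define the marks arbitrarily.

We now account for the exact proportions. Suppose layer $j<J$ has $k\le B$ visited atoms, of which $k_\theta$ have mark $\theta$. Put $M_\theta=M\nu_j(\theta)$, omitting marks of probability zero. Relative to independent marks, the true marks have density

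$$\Lambda_j=\frac{\prod_\theta\prod_{i<k_\theta}(1-i/M_\theta)}{\prod_{i<k}(1-i/M)}\ \ge\ 1-16\sum_\theta\frac{(k_\theta-k\nu_j(\theta))^2}{M_\theta}-\frac{2k}M.\tag{14}$$

To verify the inequality, put $x=k/M\le\frac14$ and $x_\theta=k_\theta/M_\theta$. If some $x_\theta>\frac12$, the right side is negative. Otherwise let $h(x)=-\int_0^x\log(1-y)\,dy$. Comparing sums with integrals gives

$$-\log\Lambda_j\le\sum_\theta M_\theta\big(h(x_\theta)-h(x)\big)+2x\le\sum_\theta M_\theta(x_\theta-x)^2+2x.$$

The last step uses $h''\le2$ on $[0,\frac12]$ and $\sum_\theta M_\theta(x_\theta-x)=0$. This proves (14).

On forests, the funnel law of the prefixes and visited marks has density $\prod_{j<J}\Lambda_j$ relative to $\mathsf T$. Under $\mathsf T$, given a forest, $k_\theta$ has mean $k\nu_j(\theta)$. By independence of components, its variance is at most $\nu_j(\theta)\sum_K|K|^2$. There are at most four marks. So (13) and (14) bound the total variation between the two joint laws by

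$$2\vartheta+\sum_{j<J}\mathbb E_{\mathsf T}\big[(1-\Lambda_j)_+;\ \text{forest}\big]\le2\vartheta+\frac{J(128B+2B)}M=132\vartheta.$$

Cues, signs, last actions and rewards are generated from the statuses and counts. We may therefore replace the funnel law by $\mathsf T$ before generating them.

**Step 4: the rewards are nearly uniform.** Under $\mathsf T$, the prefixes have their flat law. By (13), except with probability $2\vartheta+c_0^{1/4}$, they form a forest with

$$\sum_K|K|^2\le2Bc_0^{-1/4}\le4c_0^{1/4}M.$$

Fix such prefixes. We bound the $\chi^2$ divergence of the last actions and rewards from the uniform law, using two independent copies of the hidden variables.

An atom with count $k$ contributes a factor $1$ unless $k\ge2$ and it is a cue in both copies. In that case it contributes

$$\mathbb E(1+4\Delta^2\sigma\sigma')^k\le1+16\Delta^42^k.$$

Averaging over which atoms are cues, and using $w_0\le\frac12$, bounds its factor by $1+\gamma z_vz'_v$, where $\gamma=256w_0^2\Delta^4$.

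The hypothesis of the lemma says that $w_0^2p^2\Delta^4\le1/M$. Hence $\gamma p^2\le256/M$. Since $w_0\Delta^2\le p$, also $\gamma\le256/\sqrt M$. For small $c_0$, every component therefore has $\gamma|K|\le1$. By independence of components,

$$1+\chi^2\le\prod_K\mathbb E\exp\Big(\gamma\sum_{v\in K}z_vz'_v\Big)\le\prod_K(1+2\gamma p^2|K|)\le e^{512B/M}\le e^{1024\sqrt{c_0}},$$

where $v$ ranges over last-layer atoms. Adding the errors of the four steps and choosing $c_0$ small completes the proof. □

### A.5 Proof of Theorem 5

A $\mathrm{Poisson}(4n)$ variable is at least $n$ with probability at least $19/20$. So a total variation bound of $1/20$ for that many episodes gives a bound of $1/19$ for $n$ episodes. Short models are padded to horizon $H$ by initial single-atom stages with zero reward.

**A visible gate.** Before the construction, insert $d\ge0$ stages, each with one open atom and a sink. The episode starts on the open path with probability $\rho$, and otherwise in the sink. At an open atom, action $1$ continues and action $0$ leads to the sink. Sinks persist through all layers and pay a $\mathrm{Ber}(\frac12)$ reward at the end.

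Uniform logging enters the construction with probability $\kappa=\rho2^{-d}$. The other episodes have the same law in both models. Every stage has at most $4S+2\le N$ rows.

The gated flat model has concentrability at most $\max\{4,2^{d+1}\}$. Indeed, rows outside the sink have ratio at most $2^{d+1}$. The mass of the sink is either independent of the policy or at least $\frac12$ under logging. The gated funnel model has concentrability at most $2^{d+J+1}$, since it has $d+J+1$ stages apart from padding.

**The second term of $\mathfrak n$.** Suppose that $n$ is at most $c/\log^6N$ times the minimum in $\mathfrak n$. Choose the parameters in this order.

- $M$ is the largest power of two not exceeding $\min\{S,4n/\lambda\}$, and $\kappa=\lambda M/(4n)$.
- $d$ is the largest integer with $2^d\le\min\{C/4,1/\kappa\}$, and $\rho=2^d\kappa$.
- $\Delta=500\varepsilon/\rho$.
- $J$ is the smallest positive integer with $2^J\ge\Delta M^{3/4}/\sqrt S$.

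We check that these choices are admissible. We have

$$\rho>\tfrac12\min\{C\kappa/4,\,1\},\qquad\kappa>\tfrac12\min\{\lambda S/(4n),\,1\}.$$

The bounds $\varepsilon\le1/4000$ and $n\le cCN/(\varepsilon\log^6N)$ thus give $\Delta\le\frac12$ for small $c$. It follows that $2^J\le\max\{2,M^{1/4}\}\le M$.

If $J=1$, then $2^{d+J+1}\le C\le G$. If $J>1$, minimality of $J$ gives

$$2^{d+J+1}\le\frac{4\cdot2^d\Delta M^{3/4}}{\sqrt S}=\frac{8000\,\varepsilon n}{\lambda M^{1/4}\sqrt S}\le G.$$

The last step uses $M\ge\frac12\min\{S,n\}$ and the other two upper bounds on $n$. So the models fit within horizon $H$. The flat model has concentrability at most $C$, and the funnel model at most $G$.

Of $\mathrm{Poisson}(4n)$ episodes, $\mathrm{Poisson}(\lambda M)$ enter the construction. The choice of $J$ gives the hypothesis of Lemma 9. Hence the two laws of $n$ episodes are within $1/19$.

Next we bound the regret in the funnel model. Let $D$ be the number of cues. It is binomial with mean at least $S/5$. For $N\ge N_0$, Chebyshev's and Markov's inequalities give, with probability at least $9/10$,

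$$D\ge S/10,\qquad\Big|\sum_{v\text{ cue}}\sigma_v\Big|\le D/2,\qquad\Omega_1\le20Mp.$$

The policy that passes the gate, plays the keys and follows the signs earns $\frac12+\rho\Delta Dw_0/\Omega_1$. A policy that ignores the atoms chooses its last action independently of the last atom, given the final status. It earns at most $\frac12+\rho\Delta Dw_0/(2\Omega_1)$. Its regret is thus at least

$$\frac{\rho\Delta Dw_0}{2\Omega_1}\ge\frac{\rho\Delta}{400}>\varepsilon .$$

A valid test would accept $f\equiv\frac12$ with probability at least $\frac23$ under the flat mixture, and at most $\frac13+\frac1{10}$ under the funnel mixture. This contradicts the total variation bound.

**The first term of $\mathfrak n$.** Take a gate with $\rho=1$ and $d=\lfloor\log_2C\rfloor-1$, followed by one layer that is uniform on $S$ atoms. Compare mean rewards $\frac12$ with mean rewards $\frac12+\Delta\sigma_v(2a-1)$, where $\Delta=4\varepsilon$ and the signs are independent and uniform.

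Both models have concentrability at most $C$. With probability at least $9/10$ we have $|\sum_v\sigma_v|\le S/2$, and then every policy that ignores the atoms has regret at least $2\varepsilon$. As in Paninski (2008),

$$1+\chi^2=\mathbb E\Big(1+\frac{4\Delta^2\langle\sigma,\sigma'\rangle}{2^dS}\Big)^n\le\exp\Big(\frac{8n^2\Delta^4}{4^dS}\Big).$$

For $n\le cC\sqrt N/\varepsilon^2$, the same contradiction follows. The larger of the two terms is at least $\mathfrak n/2$, which proves (i).

**Testing coverage.** Use no gate. Take $\Delta=0$, let $M$ be the largest power of two not exceeding $S$, and set $J=\log_2M$. Then $J+1\le H$, and the flat model has concentrability $2$.

In the funnel model, playing the keys reaches a status-one atom of layer $J-1$ with probability one. These atoms have behavior mass $2/M\le24/N$, so $\Psi(24/N)=1$. By Lemma 9, the two laws of $n\le\lambda M/4$ episodes are within $1/19$ in total variation. This proves (ii). □
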